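\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xn}{\overline{X}_n}

\begin{document}
\title[UMPU and LR $p$-values at a single null]{UMPU and likelihood-ratio $p$-values at a single null: sample-size stability beyond the normal, gamma and inverse-Gaussian families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
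In a continuous steep natural exponential family (NEF), the exact two-sided UMPU and likelihood-ratio (LR) $p$-values are known to agree at every null parameter only for the normal, gamma and inverse-Gaussian families. We fix one null parameter and vary the sample size instead. We prove that the two $p$-values agree for infinitely many sample sizes if and only if the null law is symmetric or its standardized cumulant transform satisfies
\[
k'(z)\{1-az-bk(z)\}=z\qquad\text{for some }a\in\R,\ b\ge0 .
\]
They then agree for all sample sizes. For every other null law their uniform distance eventually exceeds a negative power of the sample size.

Each pair $(a,b)$ is realized by an infinitely divisible law with a smooth density. Thus there is exactly one asymmetric standardized solution for each skewness $\gamma_1\ne0$ and each excess kurtosis $\gamma_2\ge\frac32\gamma_1^2$. The gamma and inverse-Gaussian laws are two curves in this region, which also contains first-passage laws of stable processes with drift and asymmetric laws supported by the whole line. In any NEF, the set of nulls with this property is empty, a point, an arithmetic progression, or the whole parameter space. For the equal-tail--LR and density--LR pairs, the same hypothesis forces symmetry.
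\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An exact two-sided $p$-value depends on a rule for matching observations in one tail with observations in the other. Under an asymmetric null law the standard rules give different answers; see Gibbons and Pratt \cite{GP} and Kulinskaya \cite{Ku}. Two of them have a special standing in exponential families. The UMPU rule is optimal among unbiased tests, and the LR rule uses only the likelihood. They agree exactly when the LR test is unbiased at every level.

The basic result on this pair is due to Bar-Lev, Bshouty and Letac \cite{BBL}. In a steep NEF with a $C^2$ density, the two tests coincide at all levels and \emph{all null parameters} if and only if the family is normal, gamma or inverse Gaussian, up to affine transformation. Bar-Lev and Hoessly \cite{BH} recently compared four constructions: equal-tail (ET), density-ordered, UMPU and LR. For the three pairs not involving LR, they showed that coincidence at a fixed null is equivalent to symmetry of the null law, under a unimodality condition when density ordering is involved. They also introduced sample-size stability, meaning coincidence along an unbounded sequence of sample sizes. All their characterizations involving LR require coincidence throughout the family.

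Their two points of view suggest a question when taken together. A hypothesis test concerns one null value, and the same test is used with samples of many sizes. \emph{For which individual null laws do the UMPU and LR $p$-values agree at all sample sizes?} Symmetric laws qualify, and so do the gamma and inverse-Gaussian laws. One might expect the list to end there, because already a single sample size imposes a functional equation on the density.

The list does not end there. We show that the asymmetric solutions are precisely the affine images of the laws $P_{a,b}$, $a\ne0$, $b\ge0$, whose cumulant transforms solve
\begin{equation}\label{eq:ode}
k'(z)\{1-az-bk(z)\}=z,\qquad k(0)=0 .
\end{equation}
The gamma laws correspond to $b=0$ and the inverse-Gaussian laws to $b=2a^2/9$. For every other asymmetric $P_{a,b}$, the coincidence is stable in the sample size at exactly one member of the generated NEF. This is why these laws do not appear in characterizations that quantify over the null.

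Some of the laws $P_{a,b}$ are known as distributions. For $a=0<b$ they are the symmetric normal inverse-Gaussian laws \cite{BN97}. For $0<b<a^2/4$ they are affine images of the first-passage laws of Burridge, Kuznetsov, Kwa\'snicki and Kyprianou \cite[Proposition~5]{BKKK}, whose variance functions arise from power variance functions by the reciprocity of Letac and Mora \cite{LM}. We know of no earlier appearance of the asymmetric laws with $b>a^2/4$. Our existence proof uses Pick functions in the manner of Bondesson \cite{Bo} and \cite{BKKK}.

There are four contributions. The first is the construction of $P_{a,b}$ for all $b\ge0$, with an exact identity for the partial means of its convolution powers. This identity gives UMPU--LR coincidence at every sample size. The second, and the main one, is the converse (Theorem~\ref{thm:main}), which needs only agreement up to an error smaller than every power of $1/n$ along a subsequence. The third is a description of all the nulls of a given NEF at which the coincidence is stable. The fourth is a by-product: for the other two LR pairings, stability at one null forces symmetry. This removes the Edgeworth hypothesis from \cite[Corollary~4.8]{BH}.

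Section~2 fixes notation. Section~3 treats the laws $P_{a,b}$, and Section~4 contains the classification and its consequences. Examples are given in Section~5 and the scope is discussed in Section~6. Two appendices contain the asymptotic lemma and the derivative calculation used in the classification.

\section{Definitions and preliminaries}

\subsection{Natural exponential families}

Let $P_\theta(dx)=e^{\theta x-k(\theta)}\mu(dx)$, $\theta\in\Theta$, be an NEF on $\R$, where $\Theta$ is the interior of the domain of the Laplace transform of $\mu$. Write $M=k'(\Theta)$ for the mean domain, $\psi=(k')^{-1}$, and $V=1/\psi'$ for the variance function. We work under the standing hypothesis of \cite{BH}.

\begin{assumption}\label{ass}
The NEF is steep, that is, $M$ is the interior of the convex support of $\mu$. Moreover $\mu(dx)=h(x)\,dx$, with $h$ positive and $C^2$ on $M$.
\end{assumption}

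The smoothness of $h$ is never used in the necessity proofs. We need two classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item An NEF is steep if and only if $|k'|\to\infty$ at each finite endpoint of $\Theta$ \cite[Chapter~9]{BN78}.
\item The function $k$ has no analytic continuation across a finite endpoint of $\Theta$ \cite[Chapter~II, Theorem~5b]{Wi}.
\end{enumerate}

All four $p$-values are invariant under affine transformations \cite[Remark~2.7]{BH}. When a null $\theta_0$ is fixed we therefore \emph{standardize}: we take $\theta_0=0$ and $\mu=P_{\theta_0}$, with mean $0$ and variance $1$. Then $\PP$ and $\E$ refer to the null, $X\sim\mu$, and
\[
k(z)=\tfrac12z^2+\tfrac13az^3+O(z^4),
\]
where $2a$ is the skewness. Put
\[
I(x)=x\psi(x)-k(\psi(x)),\qquad R(x)=\operatorname{sgn}(x)\sqrt{2I(x)},\qquad x\in M,
\]
so that $I'=\psi$. The function $I$ tends to infinity at both ends of $M$. At an infinite end this follows from convexity. At a finite end $x_*$ the limit is $-\log\PP\{X=x_*\}$. Hence $R$ is an analytic diffeomorphism from $M$ onto $\R$. Let $\chi$ be its inverse, and let $\zeta$ be the holomorphic solution near $0$ of $k(\zeta(\rho))=\rho^2/2$ with $\zeta'(0)=1$. Then
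\begin{equation}\label{eq:exp}
\chi(r)=r+\tfrac13ar^2+O(r^3),\qquad \zeta(\rho)=\rho-\tfrac13a\rho^2+O(\rho^3).
\end{equation}

\subsection{Two-sided $p$-values for a sample of size $n$}

The mean $\Xn$ of an i.i.d.\ sample is sufficient. Its null density $f_n$ is positive almost everywhere on $M$. Let $F_n$ be its distribution function, and define the partial mean
\[
H_n(x)=\E[\Xn\one\{\Xn>x\}].
\]
On $M$, this continuous function increases strictly up to $x=0$, decreases strictly afterwards, and tends to $0$ at both ends. The UMPU acceptance intervals $(c_1,c_2)$ are characterized by $H_n(c_1)=H_n(c_2)$ and the size condition \cite[Section~4.2]{LR}. The logarithm of the generalized likelihood ratio is $-nI(\Xn)$. The four $p$-values are therefore
\begin{align*}
p_{\mathrm{UMPU},n}(x)&=\PP\{H_n(\Xn)\le H_n(x)\},&
p_{\mathrm{LR},n}(x)&=\PP\{I(\Xn)\ge I(x)\},\\
p_{\mathrm{ET},n}(x)&=2\min\{F_n(x),1-F_n(x)\},&
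p_{\mathrm{dens},n}(x)&=\PP\{f_n(\Xn)\le f_n(x)\}.
\end{align*}

\begin{definition}
Let $\Delta_n(\theta_0)=\sup_{x\in M}|p_{\mathrm{UMPU},n}(x)-p_{\mathrm{LR},n}(x)|$, computed under the null $\theta_0$. We call $\theta_0$ \emph{persistent} if $\Delta_n(\theta_0)=0$ for every $n\ge1$.
\end{definition}

\begin{lemma}\label{lem:crit}
If $H_n(x)$ is a function of $I(x)$, then $\Delta_n=0$. In general,
\begin{equation}\label{eq:crit}
\bigl|\E[\Xn\one\{|R(\Xn)|\le r\}]\bigr|\le\Delta_n^{1/2},\qquad r>0 .
\end{equation}
\end{lemma}

\begin{proof}
If $H_n$ is a function of $I$, it is a strictly decreasing one, and the two $p$-values are equal. For \eqref{eq:crit}, put $x_\pm=\chi(\pm r)$ and let $x'<0$ satisfy $H_n(x')=H_n(x_+)$. Comparing the two $p$-values at $x_+$ gives $|F_n(x_-)-F_n(x')|\le\Delta_n$. The expectation in \eqref{eq:crit} equals $H_n(x_-)-H_n(x')$. Up to sign, this is the integral of $\Xn$ over an event of probability at most $\Delta_n$. Apply the Cauchy--Schwarz inequality and $\E\Xn^2\le1$.
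\end{proof}

\section{A two-parameter family of persistent nulls}

\subsection{Construction of the laws}

\begin{proposition}\label{prop:exist}
Let $a\in\R$ and $b\ge0$. Near $0$, the solution of \eqref{eq:ode} is the cumulant transform of an infinitely divisible law $P_{a,b}$. This law has mean $0$, variance $1$, skewness $2a$ and excess kurtosis $6a^2+3b$, and it generates a steep NEF. If $b>0$, then
\begin{equation}\label{eq:decay}
-\operatorname{Re}k(iy)/\log|y|\longrightarrow\infty\qquad(|y|\to\infty).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Existence.} Choose $\delta>0$ with $|a|\delta+b\delta^2\le\frac12$. Let $\Omega$ be the union of the open upper half-plane $\mathbb H$ and the disc $|z|<\delta$. Let $\mathcal G$ be the class of holomorphic functions $g$ on $\Omega$ that are real on $(-\delta,\delta)$ and satisfy
\[
\operatorname{Im}g\ge0\text{ on }\mathbb H,\qquad g'(0)=1,\qquad |g(z)|\le2|z|\text{ on the disc}.
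\]
By Nevanlinna's representation \cite[Chapter~3]{Ak}, applied to $g(1/w)$, each $g\in\mathcal G$ has the form
\begin{equation}\label{eq:nev}
g(z)=\int\frac{z}{1-\lambda z}\,\omega(d\lambda)
\end{equation}
for a probability measure $\omega$ on $[-1/\delta,1/\delta]$.

Set $g_0(z)=z$ and define recursively
\[
k_j(z)=z\int_0^1g_j(tz)\,dt,\qquad
g_{j+1}(z)=\frac{z}{1-az-bk_j(z)}=\Bigl\{\frac1z-a-b\int_0^1g_j(tz)\,dt\Bigr\}^{-1}.
\]
Suppose $g_j\in\mathcal G$. On $\mathbb H$ the expression in braces has negative imaginary part, because $b\ge0$. On the disc, $|k_j(z)|\le|z|^2$, so $|1-az-bk_j|\ge\frac12$. Thus $g_{j+1}\in\mathcal G$.

If $g_j-g_{j-1}=O(z^m)$, then $g_{j+1}-g_j=O(z^{m+2})$. Hence each Taylor coefficient of $g_j$, that is, each moment of its measure $\omega_j$, is eventually constant. The measures $\omega_j$ therefore converge weakly to some $\omega$, and $g_j$ converges locally uniformly on $\Omega$ to the function \eqref{eq:nev}. The primitive of the limit,
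\begin{equation}\label{eq:thorin}
k(z)=\int\frac{-\log(1-\lambda z)-\lambda z}{\lambda^2}\,\omega(d\lambda),
\end{equation}
solves \eqref{eq:ode}. Here the integrand is $z^2/2$ at $\lambda=0$. Formula \eqref{eq:thorin} is a L\'evy--Khintchine representation on the strip $|\operatorname{Re}z|<\delta$, with Gaussian variance $\omega(\{0\})$ and L\'evy density
\[
|x|^{-1}\int_{\lambda x>0}\lambda^{-2}e^{-x/\lambda}\,\omega(d\lambda).
\]
This defines $P_{a,b}$. By analytic continuation, \eqref{eq:ode} holds on the strip and on all of $\Theta$. The cumulants are read from $k'(z)=z+az^2+(a^2+b/2)z^3+O(z^4)$.

\emph{Steepness.} Suppose that $k'$ stays bounded at a finite endpoint $z_*$ of $\Theta$. Then $k$ has a finite limit $k_*$ there, and $1-az_*-bk_*=\lim z/k'(z)>0$. The equation $k'=z/(1-az-bk)$ is analytic near $(z_*,k_*)$, so $k$ continues analytically across $z_*$. This contradicts (F2), and (F1) gives steepness.

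\emph{Decay.} Let $b>0$. For $y>0$ put
\[
\Lambda(y)=-\operatorname{Re}k(iy)=\int\frac{\log(1+\lambda^2y^2)}{2\lambda^2}\,\omega(d\lambda),
\qquad U=\int\lambda^{-2}\,\omega(d\lambda)\in(0,\infty].
\]
By Fatou's lemma it suffices to prove that $U=\infty$. Suppose $U<\infty$. By dominated convergence, both $k'(iy)$ and $k(iy)/(iy)$ tend to $d=-\int\lambda^{-1}\omega(d\lambda)$. Write \eqref{eq:ode} as
\[
\frac1{k'(z)}=\frac1z-a-b\,\frac{k(z)}z .
\]
Letting $z=iy\to i\infty$ gives $d(-a-bd)=1$, so $d\neq0$. Taking imaginary parts, and using $\Lambda'(y)=\operatorname{Im}k'(iy)$, gives
\[
y\Lambda'(y)=|k'(iy)|^2\{1+b\Lambda(y)\}\longrightarrow\infty .
\]
But $y\Lambda'(y)=\int y^2(1+\lambda^2y^2)^{-1}\omega(d\lambda)\le U$, a contradiction.
\end{proof}

Formula \eqref{eq:thorin} says that $P_{a,b}$ is an extended generalized gamma convolution \cite[Chapter~7]{Bo}. For $b=0$ one has $\omega=\delta_a$, so $P_{a,0}$ is a standardized gamma law if $a\ne0$ and is normal if $a=0$.

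\subsection{An exact identity for partial means}

Let $(S_\nu)_{\nu\ge0}$ be the L\'evy process with $S_1\sim P_{a,b}$, and put $A(\nu)=\E[S_\nu^+]/\nu$.

\begin{theorem}[Partial-mean identity]\label{thm:id}
Let $a\in\R$ and $b\ge0$. Under $P_{a,b}$, for all $n\ge1$ and $x\in M$,
\begin{equation}\label{eq:id}
H_n(x)=e^{-nI(x)}A\bigl(n\{1+bI(x)\}\bigr).
\end{equation}
The NEF generated by $P_{a,b}$ satisfies Assumption~\ref{ass}, and $P_{a,b}$ is a persistent null.
\end{theorem}

\begin{proof}
If $b=0$, then $\psi(x)=x/(1+ax)$, and the gamma or normal density $f_n$ is proportional to $e^{-nI(x)}/(1+ax)$. So $xf_n$ is proportional to $I'e^{-nI}$, which gives \eqref{eq:id}. Assumption~\ref{ass} clearly holds.

Let $b>0$. By \eqref{eq:decay}, $S_\nu$ has a smooth density $p_\nu$ for every $\nu>0$. Define
\[
W(\nu,t)=\nu^{-1}\E[S_\nu\one\{S_\nu>t\}],\qquad\text{so that}\qquad W_t=-(t/\nu)\,p_\nu(t).
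\]
Since $\E S_\nu=0$, this function decays exponentially as $|t|\to\infty$. Fubini's theorem gives $\int e^{zt}W\,dt=k'(z)e^{\nu k(z)}/z$ for small $z>0$, and the identity extends analytically to the imaginary axis. Therefore
\[
W(\nu,t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{k'(z)}z\,e^{\nu k(z)-zt}\,dz .
\]
We have $|k'(iy)|\le|y|$ and $|k(iy)|\le y^2/2$ by \eqref{eq:nev}. So \eqref{eq:decay} allows differentiation under the integral, and $W$ is smooth on $(0,\infty)\times\R$. Equation \eqref{eq:ode} now becomes
\begin{equation}\label{eq:pde}
W+aW_t-bW_\nu=p_\nu(t).
\end{equation}

Fix $c>0$ and consider the curve
\[
\nu(x)=\frac{c}{1+bI(x)},\qquad t(x)=x\,\nu(x),\qquad x\in M .
\]
Write $\psi=\psi(x)$, $k=k(\psi(x))$ and $\sigma=\nu/(1+bI)$. Then $\nu'=-b\psi\sigma$ and $t'=(1-bk)\sigma$. By \eqref{eq:pde}, along the curve,
\[
\frac{dW}{dx}=\sigma\{-b\psi W_\nu+(1-bk)W_t\}
=\sigma\{\psi p_\nu-\psi W+(1-a\psi-bk)W_t\}.
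\]
Here $W_t=-xp_\nu$, and $x(1-a\psi-bk)=\psi$ by \eqref{eq:ode}. The terms in $p_\nu$ cancel, leaving $dW/dx=\nu'W/b$. Thus $e^{-\nu/b}W$ is constant on the curve. Given $x$ and $n$, take $c=n\{1+bI(x)\}$. The curve then passes through $(n,nx)$ and $(c,0)$, and so
\[
H_n(x)=W(n,nx)=e^{(n-c)/b}W(c,0).
\]
This is \eqref{eq:id}.

The function $A=W(\cdot,0)$ is smooth and positive. It is nonincreasing by Jensen's inequality, since $\E[S_{\nu_1}/\nu_1\mid S_{\nu_2}]=S_{\nu_2}/\nu_2$ for $\nu_1<\nu_2$. Differentiating \eqref{eq:id} gives
\begin{equation}\label{eq:dens}
f_n(x)=n\,\frac{\psi(x)}x\,e^{-nI(x)}\,(A-bA')\bigl(n\{1+bI(x)\}\bigr)>0,\qquad x\in M,
\end{equation}
where $\psi(x)/x=1$ at $x=0$. Together with steepness, the case $n=1$ verifies Assumption~\ref{ass}.

For every $b\ge0$, persistence follows from \eqref{eq:id} and Lemma~\ref{lem:crit}.
\end{proof}

\subsection{The variance function}

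For any NEF, define
\[
C=3V''-2(V')^2/V .
\]
Under an affine change of the observation, the value of $C$ at corresponding means is unchanged. The equation $C'=0$ is the third-order equation of \cite{BBL} recalled in \cite[Section~1]{BH}.

\begin{proposition}\label{prop:V}
Let $Q(x)=1+ax+bx^2$. For the NEF generated by $P_{a,b}$, the mean domain is the component of $\{Q>0\}$ containing $0$, and
\begin{equation}\label{eq:V}
V(x)=Q(x)^{3/2}\exp\Bigl\{\frac a2\int_0^x\frac{dy}{Q(y)}\Bigr\},
\qquad C(x)=\frac{9b-2a^2}{1+bI(x)} .
\end{equation}
\end{proposition}

\begin{proof}
Equation \eqref{eq:ode} reads $1-a\psi-bk(\psi)=\psi/x$. Differentiation in $x$ gives $Q\psi'=\psi/x$, that is, $V=xQ/\psi$. Hence $Q>0$ on $M$, and
\[
\ell:=\frac{V'}V=\frac1x+\frac{Q'}Q-\frac1{xQ}=\frac{2a+3bx}{Q}.
\]
Integration gives the formula for $V$. If $Q$ were positive at a finite endpoint of $M$, then $I''=1/V$ would be bounded near it. This is impossible, since $I\to\infty$ there. Finally,
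\[
1+bI=\frac\psi x+a\psi+bx\psi=\frac{Q\psi}x=\frac{Q^2}V,
\qquad C=V(\ell^2+3\ell')=\frac{(9b-2a^2)V}{Q^2}.\qedhere
\]
\end{proof}

\begin{remark}[Saddlepoint approximation]
The renormalized saddlepoint approximation is exact only for the normal, gamma and inverse-Gaussian families \cite{Da,BJ}. The laws $P_{a,b}$ retain part of this property. The last proof gives $\psi/x=\{(1+bI)/V\}^{1/2}$. By \eqref{eq:dens}, the ratio of $f_n$ to $\{n/(2\pi V)\}^{1/2}e^{-nI}$ therefore depends on $(n,x)$ only through $n\{1+bI(x)\}$.
\end{remark}

\section{Sample-size stability at a fixed null}

\subsection{Local relations}

A sequence is called \emph{negligible} along an unbounded set $\mathcal N\subset\mathbb N$ if it is $O(n^{-N})$ along $\mathcal N$ for every $N$. Put
\[
s=\rho^2/2,\qquad D=\frac d{ds}=\frac1\rho\frac d{d\rho}.
\]
The operator $D$ preserves the parity of Laurent series in $\rho$. We write $[r^m]$ for the $m$th Taylor coefficient at $0$. The following lemma, proved in Appendix~\ref{app:A}, converts a balance between the two sides of the null into identities for $\zeta$.

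\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{ass} holds and the null is standardized. Let $B$ be smooth on $\R$, and let $\mathcal N$ be unbounded. Suppose that, for every odd $\varphi\in C_c^\infty(-1,1)$ and every integer $L\ge1$,
\begin{equation}\label{eq:bal}
\E\bigl[B(R(\Xn))\,R'(\Xn)\,\varphi(n^LR(\Xn))\bigr]\quad\text{is negligible along }\mathcal N .
\end{equation}
Then, for every odd $m\ge1$, the function
\begin{equation}\label{eq:rel}
\sum_{j=0}^m\frac{c_{mj}}{j+1}\,D^j(\zeta^{j+1}),\qquad c_{mj}=\frac1{j!}[r^m]\{B(r)\chi(r)^j\},
\end{equation}
is even in $\rho$.
\end{lemma}

\subsection{The UMPU--LR classification}

\begin{theorem}[Persistent nulls]\label{thm:main}
Suppose Assumption~\ref{ass} holds and fix $\theta_0\in\Theta$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $p_{\mathrm{UMPU},n}=p_{\mathrm{LR},n}$ at $\theta_0$ for every $n$.
\item $p_{\mathrm{UMPU},n}=p_{\mathrm{LR},n}$ at $\theta_0$ for infinitely many $n$.
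\item $\liminf_{n\to\infty}n^N\Delta_n(\theta_0)=0$ for every $N$.
\item $P_{\theta_0}$ is symmetric about its mean, or is an affine image of $P_{a,b}$ for some $a\ne0$ and $b\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Standardize the null. Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). For a symmetric null, $H_n$ and $I$ are both even. So (iv)$\Rightarrow$(i) follows from Lemma~\ref{lem:crit} and Theorem~\ref{thm:id}. Assume (iii). A diagonal argument gives an unbounded $\mathcal N$ along which $\Delta_n$ is negligible.

\emph{Step 1: two relations.} Take $B(r)=\chi(r)\chi'(r)/r$, so that $B(R(x))R'(x)=x/R(x)$. For $\varphi$ as in Lemma~\ref{lem:local}, the function $\varphi_0(v)=\varphi(v)/v$ is smooth and even. The expectation in \eqref{eq:bal} equals
\[
n^L\,\E\bigl[\Xn\varphi_0(n^LR(\Xn))\bigr]
=-n^L\int_0^1\varphi_0'(v)\,\E\bigl[\Xn\one\{|R(\Xn)|\le vn^{-L}\}\bigr]dv .
\]
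By \eqref{eq:crit} this is $O(n^L\Delta_n^{1/2})$, so the lemma applies. From \eqref{eq:exp}, $B(r)=1+ar+O(r^2)$, and
\[
c_{11}=1,\qquad c_{10}=a,\qquad c_{33}=\tfrac16,\qquad c_{32}=\tfrac56a .
\]
The function $\zeta D\zeta=\zeta\zeta'/\rho$ is holomorphic at $0$, with value $1$. The relation for $m=1$ therefore says that
\begin{equation}\label{eq:R1}
\zeta D\zeta=G(s)-a\zeta
\end{equation}
for some $G$ holomorphic near $0$, with $G(0)=1$. Multiply the relation for $m=3$ by $6$ and use \eqref{eq:R1} in its term $j=1$. We find that, for some constant $\alpha$,
\begin{equation}\label{eq:R3}
\tfrac14D^3(\zeta^4)+\tfrac53a\,D^2(\zeta^3)+\alpha\zeta\quad\text{is even.}
\end{equation}

\emph{Step 2: the case $a=0$.} By \eqref{eq:R1}, $D(\zeta^2)$ is even, and hence so is $\zeta^2$. Since $\zeta'(0)=1$, it follows that $\zeta$ is odd. Thus $k$ is even and the null law is symmetric.

\emph{Step 3: the case $a\ne0$.} Write $\zeta=\zeta_o+\zeta_e$ for the odd and even parts. Appendix~\ref{app:B} shows, using only \eqref{eq:R1}, that the odd part of \eqref{eq:R3} equals
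\begin{equation}\label{eq:odd}
\zeta_o\,\{2\zeta_eG''-2aG'+4a^3+\alpha\}.
\end{equation}
The expression in braces must vanish. By \eqref{eq:exp}, $\zeta_e=-\frac23as+O(s^2)$. Setting $s=0$ gives $4a^3+\alpha=2aG'(0)$. Hence $\Gamma_0=G'-G'(0)$ satisfies
\[
\zeta_e\,\Gamma_0'=a\,\Gamma_0,\qquad \Gamma_0(0)=0 .
\]
If $\Gamma_0$ had a nonzero leading term of degree $l\ge1$ in $s$, comparison of coefficients would give $-\frac23al=a$, which is impossible. So $\Gamma_0=0$, and $G(s)=1-bs$ for some real $b$. Since $s=k(\zeta)$ and $D\zeta=1/k'(\zeta)$, equation \eqref{eq:R1} is exactly \eqref{eq:ode}.

\emph{Step 4: the sign of $b$.} Suppose $b<0$. Let $\eta_1>0>\eta_2$ satisfy $\eta_1+\eta_2=a$ and $\eta_1\eta_2=b$, and put
\begin{equation}\label{eq:par}
z(\tau)=\frac{e^{-\eta_2\tau}-e^{-\eta_1\tau}}{\eta_1-\eta_2},\qquad \kappa(\tau)=\int_0^\tau z(u)\,du .
\end{equation}
Direct differentiation and integration give
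\begin{equation}\label{eq:lin}
\dot z=1-az-b\kappa,\qquad \dot\kappa=z,\qquad 1-b\kappa-\eta_1z=e^{-\eta_1\tau}.
\end{equation}
The map $\tau\mapsto z(\tau)$ is a bijection of $\R$ with positive derivative. So $\kappa$, as a function of $z$, is a real-analytic solution of \eqref{eq:ode} on all of $\R$. It agrees with $k$ near $0$, and (F2) forces $\Theta=\R$. The last identity in \eqref{eq:lin} yields
\[
\log\E\,e^{z(X+1/\eta_2)}=k(z)+z/\eta_2\longrightarrow1/b\qquad(z\to+\infty).
\]
This implies $\PP\{X=-1/\eta_2\}=e^{1/b}>0$, contrary to Assumption~\ref{ass}. Thus $b\ge0$, and the null law is $P_{a,b}$ by uniqueness for \eqref{eq:ode}.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:exist}, the skewness $\gamma_1$ and excess kurtosis $\gamma_2$ determine
\[
a=\gamma_1/2,\qquad b=(2\gamma_2-3\gamma_1^2)/6 .
\]
So for $\gamma_1\ne0$ there is exactly one standardized persistent null if $\gamma_2\ge\frac32\gamma_1^2$, and none otherwise. In particular, an asymmetric persistent null is always infinitely divisible. The equivalence of (i) and (iii) shows that at every non-persistent null there is an $N$ with $\Delta_n\ge n^{-N}$ for all large $n$.
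\end{remark}

\subsection{The set of persistent nulls}

\begin{corollary}\label{cor:Z}
Suppose Assumption~\ref{ass} holds, and let $Z\subset\Theta$ be the set of persistent nulls. If the NEF is normal, gamma or inverse Gaussian up to affine transformation, then $Z=\Theta$. Otherwise $Z$ is empty, a single point, or a doubly infinite arithmetic progression of symmetric nulls. In particular, two persistent nulls, one of them asymmetric, force the family to be gamma or inverse Gaussian.
\end{corollary}

\begin{proof}
The variance function in \eqref{eq:V} equals $(1+ax)^2$ if $b=0$, and $(1+2ax/3)^3$ if $9b=2a^2$. Hence the laws $P_{a,b}$ with $b(9b-2a^2)=0$ are exactly the standardized members of the three classical families. This proves the first assertion.

Next, the mean of every persistent null is a critical point of $C$. For a symmetric null this holds because $V$ is even about the mean. For $P_{a,b}$ it follows from \eqref{eq:V} and $I'(0)=0$.

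Now suppose the family is not one of the three. If it contains an affine image of some $P_{a,b}$, then $b(9b-2a^2)\ne0$. By \eqref{eq:V}, $C$ has only one critical point, so $Z$ is a single point.

Otherwise, by Theorem~\ref{thm:main}, $Z$ consists of the symmetric nulls. These are the points about which both $\Theta$ and $k''$ are symmetric. If there are two of them, then $\Theta=\R$. For fixed $\theta_0\in Z$, a point $\theta$ then lies in $Z$ exactly when $2(\theta-\theta_0)$ is a period of $k''$. The function $k''$ is continuous and not constant, so its periods form a discrete subgroup of $\R$.
\end{proof}

\subsection{The other two LR pairings}

\begin{proposition}\label{prop:other}
Suppose Assumption~\ref{ass} holds and fix $\theta_0$. If $p_{\mathrm{ET},n}=p_{\mathrm{LR},n}$ for infinitely many $n$, or $p_{\mathrm{dens},n}=p_{\mathrm{LR},n}$ for infinitely many $n$, then $P_{\theta_0}$ is symmetric.
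\end{proposition}

\begin{proof}
In the first case, $F_n(\chi(-r))=1-F_n(\chi(r))$ for all $r$, so $R(\Xn)$ is symmetric. The expectation in \eqref{eq:bal} vanishes for $B=\chi'$, and $c_{10}=2a/3$.

In the second case, let $G_n$ be the distribution function of $f_n(\Xn)$ and $G_n^{-1}$ its quantile function. Almost surely,
\[
f_n(\Xn)=G_n^{-1}\bigl(G_n(f_n(\Xn))\bigr)=G_n^{-1}\bigl(p_{\mathrm{LR},n}(\Xn)\bigr).
\]
So $f_n\circ\chi$ is even almost everywhere. The expectation in \eqref{eq:bal} vanishes for $B=1$, and $c_{10}=0$.

In both cases, Lemma~\ref{lem:local} with $m=1$ shows that $\zeta D\zeta+c_{10}\zeta$ is even. By \eqref{eq:exp}, its coefficient of $\rho$ is $c_{10}-a$. Hence $a=c_{10}=0$, and Step~2 above gives symmetry.
\end{proof}

An NEF whose members are all symmetric is Gaussian \cite[Lemma~A.2]{BH}. Proposition~\ref{prop:other} therefore contains the necessity part of \cite[Theorem~4.6]{BH}. It also gives that of \cite[Corollary~4.8]{BH} without the differentiated Edgeworth expansion assumed there.

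\section{Explicit examples}

\subsection{The range of the family}

Reflection sends $P_{a,b}$ to $P_{-a,b}$, so we take $a\ge0$. For $0<b<a^2/4$, write $Q(x)=(1+\eta_1x)(1+\eta_2x)$ with $\eta_1>\eta_2>0$, and put $\beta=\eta_2/\eta_1$ and $p=(2-\beta)/(1-\beta)$. For $b>a^2/4$, put $d=\sqrt{4b-a^2}$. Proposition~\ref{prop:V} gives the following table.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Parameters & $V(x)$ & $M$\\
\midrule
$a=b=0$ & $1$ & $\R$\\
$a>0$, $b=0$ & $(1+ax)^2$ & $(-1/a,\infty)$\\
$0<b<a^2/4$ & $(1+\eta_1x)^p(1+\eta_2x)^{3-p}$ & $(-1/\eta_1,\infty)$\\
$0<b=a^2/4$ & $(1+ax/2)^3\exp\{ax/(2+ax)\}$ & $(-2/a,\infty)$\\
$b>a^2/4$ & $Q(x)^{3/2}\exp\bigl\{\frac ad\bigl(\arctan\frac{a+2bx}d-\arctan\frac ad\bigr)\bigr\}$ & $\R$\\
\bottomrule
\end{tabular}
\end{center}

The inverse-Gaussian case is $\beta=1/2$. The last row with $a=0$ gives $V=(1+bx^2)^{3/2}$, the normal inverse-Gaussian family used as a counterexample in \cite[Remark~3.13]{BH}.

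The rows also have a geometric meaning. The first two equations in \eqref{eq:lin} describe the graph of $k$ for all $(a,b)$, and they are the equations of a damped oscillator. For $b>0$ the graph is thus an arc of an orbit of a one-parameter affine group. The fixed point $(0,1/b)$ of the group lies directly above the null. In the last row the orbit is an affine logarithmic spiral if $a\neq0$, and an ellipse if $a=0$.

\subsection{First-passage laws of stable processes with drift}

In the third row the coincidence can be checked without Theorem~\ref{thm:id}. Let $g_\beta$ be the positive stable density with Laplace transform $e^{-q^\beta}$. Let $w(q)\ge1$ solve $w-w^\beta=q$ for $q\ge0$. By \cite[Proposition~5]{BKKK}, there is a subordinator $Y$ with $\E e^{-qY_t}=e^{-t\{w(q)-1-q\}}$ and density
\[
p_t(y)=te^t(t+y)^{-1-1/\beta}g_\beta(\xi),\qquad \xi=y(t+y)^{-1/\beta},\qquad y>0 .
\]
Formulas \eqref{eq:par}--\eqref{eq:lin} hold for any distinct real $\eta_1,\eta_2$. Taking $w=e^{-\eta_1\tau}$ in them identifies $P_{a,b}$ as the law of $(\eta_1-\eta_2)Y_{1/b}-1/\eta_1$.

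The mean of $Y_t$ is $m=t\beta/(1-\beta)$. Differentiating $\xi$ gives
\[
(y-m)\,p_t(y)\,dy=-\frac{\beta}{1-\beta}\,te^t\,g_\beta(\xi)\,d\xi ,
\]
while minus the log likelihood ratio is
\[
\sup_{w>0}\{(t+y)w^\beta-yw\}-t=(1-\beta)(\beta/\xi)^{\beta/(1-\beta)}-t .
\]
Both the centered partial mean and the LR statistic are thus functions of $\xi$. Passing to a sample of size $n$ only replaces $t$ by $nt$.

For instance, $\beta=1/3$ and $t=1$ give the Airy density
\[
p_1(y)=3^{-1/3}e\,y^{-4/3}\operatorname{Ai}\bigl((1+y)(3y)^{-1/3}\bigr),\qquad y>0,
\]
with mean $1/2$. It is asymmetric, and it is neither gamma nor inverse Gaussian. The equation $y/(1+y)^3=1/8$ has the positive roots $\sqrt5-2$ and $1$. So for every $n$, the region $\sqrt5-2<\Xn<1$ is the acceptance region of both an LR test and the UMPU test of the same size.

\subsection{The remaining possibilities for $Z$}

The positive stable NEF of index $\beta\ne1/2$ has $V\propto m^p$ with $p>2$ and $p\ne3$. Then $C\propto p(p-3)m^{p-2}$ has no critical point, and $Z$ is empty.

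The hyperbolic-secant NEF has $V=1+m^2$ and $C=6-8m^2/(1+m^2)$. Here $Z$ consists of the symmetric member alone. At the null $\theta_0=\pi/4$ studied numerically in \cite[Section~5.2]{BH}, the two $p$-values therefore differ for all large $n$.

Finally, $h(x)=e^{-x^2/2}(2+\cos2\pi x)$ generates a non-Gaussian NEF with a symmetric member at each $\theta\in\frac12\mathbb Z$. In this case $Z$ is an arithmetic progression.

\section{Discussion}

Varying the null and varying the sample size lead to different classifications for the UMPU--LR pair. The first selects three families. The second selects the symmetric laws together with a two-parameter continuum, inside which the three families are those that keep the property under exponential tilting. By Proposition~\ref{prop:other} and \cite[Theorem~3.3]{BH}, none of the other five pairs has an asymmetric solution, subject to the unimodality condition of that theorem where it applies.

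The hypothesis of Theorem~\ref{thm:main} neither implies nor follows directly from that of \cite{BBL}, since it uses one null but infinitely many sample sizes. The necessity proof is asymptotic in $n$, and we make no claim about coincidence at one null for a finite set of sample sizes. Whether some finite set already forces (iv) remains open. So does the multivariate problem of finding all centered laws for which $\E[\Xn\mid I(\Xn)]=0$ for every $n$.

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:A}

\emph{Step 1: localization.} Choose $\delta>0$ so small that $\operatorname{Re}k(iy)\le-y^2/4$ for $|y|\le\delta$, and that the segment $[-i\delta,i\delta]$ lies in the image of a disc about $0$ on which $\zeta$ is univalent. Since $X$ has a density, the Riemann--Lebesgue lemma gives $q=\sup_{|y|\ge\delta}|\E e^{iyX}|<1$. Define
\[
\tilde f_n(x)=\frac n{2\pi i}\int_{-i\delta}^{i\delta}e^{n\{k(z)-zx\}}\,dz .
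\]
Then $\sup_{x\in\R}|\tilde f_n^{(j)}(x)|=O(n^{j+1})$ for each $j$. For $g\in C_c^\infty(\R)$, write $\E g(\Xn)$ by Fourier inversion and split the frequencies at $\pm n\delta$. This gives
\[
\Bigl|\E g(\Xn)-\int g\tilde f_n\,dx\Bigr|\le\frac{q^n}{2\pi}\|\hat g\|_1\le\frac{q^n}2\bigl(\|g\|_1+\|g''\|_1\bigr).
\]

Take $\varepsilon=n^{-L}$ and $g=(B\circ R)\,R'\,\varphi(R/\varepsilon)$. The right side is then $O(n^Lq^n)$. By \eqref{eq:bal},
\[
\int g\tilde f_n\,dx=\varepsilon\int\varphi(v)J_n(\varepsilon v)\,dv,\qquad J_n(r)=B(r)\tilde f_n(\chi(r)),
\]
is negligible along $\mathcal N$.

Fix an odd $m$. Choose the odd function $\varphi$ so that $\int v^i\varphi\,dv=0$ for $i<m$ and $\int v^m\varphi\,dv=1$. On $[-1,1]$ we have $J_n^{(m+1)}=O(n^{m+2})$. By Taylor's formula, the last integral equals
\[
\varepsilon^{m+1}\bigl\{[r^m]J_n+O(\varepsilon n^{m+2})\bigr\}.
\]
Hence $[r^m]J_n=O(n^{m+2-L})$ along $\mathcal N$. Since $L$ is arbitrary,
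\begin{equation}\label{eq:neg}
[r^m]J_n=\sum_{j=0}^mc_{mj}\tilde f_n^{(j)}(0)\quad\text{is negligible along }\mathcal N .
\end{equation}

\emph{Step 2: identification of coefficients.} Let $\mathcal C$ be the path $\zeta^{-1}([-i\delta,i\delta])$, indented to the right of the origin. At its endpoints $\operatorname{Re}\rho^2<0$. For $F$ holomorphic in the disc except possibly for a pole at $0$, put
\[
\mathcal T_n(F)=\frac1{2\pi i}\int_{\mathcal C}F(\rho)\,e^{n\rho^2/2}\rho\,d\rho .
\]
Integration by parts gives $\mathcal T_n(DF)=-n\mathcal T_n(F)$, up to an exponentially small boundary term. Substitute $z=\zeta(\rho)$ in the integral for $\tilde f_n^{(j)}(0)$. Up to exponentially small terms,
\[
\tilde f_n^{(j)}(0)=\frac{n(-n)^j}{j+1}\,\mathcal T_n\bigl(D(\zeta^{j+1})\bigr)
=-\frac{n^2}{j+1}\,\mathcal T_n\bigl(D^j(\zeta^{j+1})\bigr).
\]
Let $F=\sum_lF_l\rho^l$ be the function \eqref{eq:rel}. By \eqref{eq:neg}, $\mathcal T_n(F)$ is negligible along $\mathcal N$.

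In the variable $s$, the path $\mathcal C$ is a truncated Hankel loop. Its ends can be moved to the negative axis at an exponentially small cost. Watson's lemma for loop integrals \cite[Chapter~4, \S5.3]{Ol} gives the asymptotic expansion
\[
\mathcal T_n(F)\sim\sum_l\frac{2^{l/2}F_l}{\Gamma(-l/2)}\,n^{-l/2-1}.
\]
The powers of $n$ are distinct, so every coefficient vanishes. Since $1/\Gamma(-l/2)\ne0$ for odd $l$, the function $F$ is even. \qed

\section{The derivative calculation}\label{app:B}

We derive \eqref{eq:odd} from \eqref{eq:R1}. Write $F_1\equiv F_2$ if $F_1-F_2$ is even in $\rho$. The function $G$ and its $s$-derivatives are even. The relation $\equiv$ is preserved by $D$ and by multiplication by even functions. Equation \eqref{eq:R1} gives
\[
D(\zeta^2)=2G-2a\zeta,\qquad \tfrac13D(\zeta^3)=G\zeta-a\zeta^2,\qquad \tfrac14D(\zeta^4)=G\zeta^2-a\zeta^3 .
\]
Differentiating again, and substituting these identities, we obtain
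\begin{align*}
\tfrac13D^2(\zeta^3)&\equiv(G'+2a^2)\zeta+G\,D\zeta,\\
\tfrac14D^2(\zeta^4)&\equiv(G'+3a^2)\zeta^2-5aG\zeta,\\
\tfrac14D^3(\zeta^4)&\equiv G''\zeta^2-(7aG'+6a^3)\zeta-5aG\,D\zeta .
\end{align*}
The terms in $D\zeta$ cancel in \eqref{eq:R3}, leaving
\[
\tfrac14D^3(\zeta^4)+\tfrac53a\,D^2(\zeta^3)+\alpha\zeta\equiv G''\zeta^2+(-2aG'+4a^3+\alpha)\zeta .
\]
The odd parts of $\zeta^2$ and $\zeta$ are $2\zeta_o\zeta_e$ and $\zeta_o$. This proves \eqref{eq:odd}.

\end{document}
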